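# When Do Colors Determine Cycles? Rigid Color Limits and Uncomputable Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Color convergence describes what message-passing graph neural networks see in a large sparse graph. It is weaker than local convergence, because color refinement unrolls every cycle. We ask how much a given color limit nevertheless reveals about cycles. We show that it determines the local limit exactly when its random tree almost surely has no translation. This holds for sparse Erdős–Rényi graphs, stochastic block models and configuration models with two or more positive degrees, so all graphs with their color statistics are locally tree-like. In general, the remaining ambiguity cannot be computed: for every fixed connected pattern with a cycle, no algorithm approximates its largest homomorphism density among the graphs with given color statistics.

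## 1 Introduction

Pluska and Malhotra [16] introduced *color convergence*, a limit notion for sparse random graphs adapted to message-passing graph neural networks (MPNNs). They separate it from local convergence by an example: a union of triangles and a long cycle have the same colors. This leaves open which color limits are ambiguous in this way. Can a graph with the color statistics of an Erdős–Rényi graph be rich in short cycles? When a color limit does leave room for cycles, how much room does it leave? In this paper we characterize the unambiguous color limits, and we show that the second question has no algorithmic answer.

### Related Work

**Identification by color refinement.** The finite graphs that color refinement identifies are characterized in [3, 13]. Verbitsky and Zhukovskii [20] show that, with high probability, they include the union of the multicyclic components of a sparse Erdős–Rényi graph. Their analysis of unicyclic graphs through periods is the closest antecedent of our criterion. These results compare graphs of equal order whose colors agree exactly. A color limit fixes the colors only at bounded depth and up to a vanishing fraction of the nodes.

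**Counting with MPNNs.** Colors determine the homomorphism counts of a connected pattern on all graphs if and only if it is a tree [8, 10, 17]; see [7] for subgraph counts. Pellizzoni et al. [15] give sufficient conditions, in terms of universal covers, for counting on a given set of graphs. We study how far a count can vary once the colors are fixed.

**Undecidability.** Linear inequalities between dense homomorphism densities are undecidable [11], although their optima can be approximated. Bowen, Chapman, Lubotzky and Vidick [5, 6] refuted the Aldous–Lyons conjecture by showing that certain sparse optima cannot even be approximated. Their objective is an arbitrary local test on labeled graphs and is part of the input. We reduce it to a single count of any fixed unlabeled pattern that is connected and has a cycle.

### Contributions

- We characterize the color limits for which color convergence implies local convergence, without any assumption on degrees. We specialize the criterion to the refined configuration model. For Erdős–Rényi graphs we find the exact asymptotics of the cycle density that $k$ rounds of refinement leave possible.
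- We prove a dichotomy for all connected patterns. The largest density compatible with given color statistics is computable for trees and uncomputable for every other pattern.

## 2 Background

As in [16], graphs are finite multigraphs whose nodes may carry features from a countable set. Loops and parallel edges count as cycles, and isomorphisms preserve features. The ball of radius $k$ around $v$ is $B_k(v)$. The color $\mathsf{cr}_0(v)$ is the feature of $v$, and $\mathsf{cr}_{k+1}(v)$ consists of this feature and the multiset of depth-$k$ colors of the neighbors. A $k$-layer MPNN computes an arbitrary function of $\mathsf{cr}_k(v)$.

### 2.1 Color Limits

A *random graph* is a sequence $G_t$ of random graphs on $t$ nodes. It is *color convergent* if, for every $k$, the empirical distribution of $\mathsf{cr}_k$ converges in probability to a deterministic probability distribution. The convergence then holds in total variation. *Local convergence* is defined in the same way with $B_k$. It is *locally tree-like* if, for every $k$, the fraction of nodes whose $k$-ball contains a cycle tends to $0$ in probability.

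The color $\mathsf{cr}_k(v)$ and the $k$-ball around a lift of $v$ in the universal cover determine each other [2, 14]. We therefore identify a *color limit* with the law $\nu$ of a locally finite rooted tree $(T,o)$.

We use two standard facts. Every graph has finite covers of arbitrarily large girth with the same color distributions. Every local limit is *involution invariant*: the measure on triples $(T,o,v)$ obtained by summing over the neighbors $v$ of $o$ is preserved by exchanging $o$ and $v$ [1, 4].

### 2.2 Galton–Watson Trees

In a multi-type *Galton–Watson tree* (GWT), nodes have types from a countable set. Each node independently draws the types of its children from a law depending on its own type, which also determines its feature. We write $T(v)$ for the subtree below $v$.

Sparse Erdős–Rényi graphs, stochastic block models and configuration models converge locally to GWTs with finite expected root degree [12]. So does the refined configuration model with an involution invariant parameter of finite degree [16, Theorem 4.4].

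### 2.3 Subgroup Tests

A *test* consists of a finite alphabet $\Sigma_0$, a finite set $\Omega$ of group words over it, and a function $\varphi:\{0,1\}^\Omega\to[0,1]\cap\mathbb Q$. Its *value* is
$$\mathrm{val}=\sup_{X,\sigma}\ \frac1{|X|}\sum_{x\in X}\varphi\big((\mathbf 1[\sigma(w)x=x])_{w\in\Omega}\big),$$
where $X$ is finite and $\sigma:\Sigma_0\to\mathrm{Sym}(X)$. This is the sofic value of [5], with the challenges averaged into $\varphi$.

**Theorem 2.1** ([5, 6]). *No algorithm computes, from a test and a rational $\varepsilon>0$, its value to within $\varepsilon$.*

## 3 Rigid Color Limits

**Definition 3.1.** A color limit $\nu$ is *rigid* if every random graph with color limit $\nu$ is locally convergent.

**Definition 3.2.** An automorphism $g$ of a tree is a *translation* if there is a path $v_0\dots v_{\ell+1}$ with $\ell\ge1$, $g(v_0)=v_\ell$ and $g(v_1)=v_{\ell+1}$. The images of this path under the powers of $g$ form a bi-infinite path, the *axis*.

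**Theorem 3.3.** *Let $\nu$ be a color limit. The following are equivalent:*

1. *$\nu$ is rigid.*
2. *Every random graph with color limit $\nu$ is locally tree-like.*
3. *For every $k$ and every binary label determined by $B_k(v)$, a single MPNN has error rate tending to $0$ in probability on all random graphs with color limit $\nu$.*
4. *$\nu$-almost every tree has no translation.*

A cycle gives a translation of the universal cover. Conversely, a translation provides two nearby edges with equal colors, and switching them closes a cycle without changing any color.

For Galton–Watson limits, the two ends of an axis lie in independent subtrees. This forces translations to come from *atoms*, that is, from individual rooted trees of positive probability.

**Theorem 3.4.** *Suppose the color limit $\nu$ is a GWT with finite expected root degree. Then $\nu$ is rigid if and only if no atom of $\nu$ contains a bi-infinite path.*

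**Corollary 3.5.** *Sparse Erdős–Rényi graphs and sparse stochastic block models with finitely many blocks have rigid limits. A configuration model with degree law $\mu$ of finite mean has a rigid limit unless $\mu$ is supported on $\{0,d\}$ with $d\ge2$ and $\mu(d)>0$.*

**Example 3.6.** Give the line graph of a random cubic graph independent uniform binary features. Its color limit has no atoms, since every new generation reveals fresh features. It is not rigid, since almost every node lies on a triangle. The Galton–Watson assumption in Theorem 3.4 therefore cannot be dropped.

Rigidity concerns all depths at once. To quantify it, let $\beta_{k,\ell}(\lambda)$ be the supremum of the limiting fraction of nodes on $\ell$-cycles, over graph sequences whose depth-$k$ color distribution tends to that of the Erdős–Rényi limit with mean degree $\lambda$.

**Theorem 3.7.** *For fixed $\lambda>0$ and $\ell\ge3$, as $k\to\infty$,*
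$$\beta_{k,\ell}(\lambda)\sim\tfrac12e^{\lambda}\,(\lambda e^{-\lambda})^{2k}.$$

In particular, the leading term does not depend on the cycle length.

## 4 Hidden Densities

We now ask how many cycles can be hidden. In this section graphs are simple and have no features. Write $G\equiv H$ if $G$ and $H$ have the same color distribution at every depth. Their orders may differ. Equivalently, large disjoint unions of copies of $G$ and of $H$ have the same color limit.

**Definition 4.1.** For a connected pattern $F$, let
$$\tau_F(H)=\sup_{G\equiv H}\frac{\hom(F,G)}{|V(G)|}.$$

**Example 4.2.** The graphs $G\equiv K_{3,3}$ are the cubic graphs. Hence $\tau_{K_3}(K_{3,3})=6$, attained by $K_4$.

**Theorem 4.3.** *Let $F$ be a fixed connected graph. The following are equivalent:*

- *Some algorithm computes, from $H$ and a rational $\varepsilon>0$, the number $\tau_F(H)$ to within $\varepsilon$.*
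- *$F$ is a tree.*

The main obstacle is that a homomorphism count only rewards walks for closing up, whereas a test also rewards walks for staying open. We first show that a single permutation without fixed points is enough to simulate any test. We then force such a permutation with a Möbius band made of two-valued relations. Finally, we attach large cliques or bicliques, so that this construction governs the first nonconstant term in an expansion of $\hom(F,\cdot)$.

**Corollary 4.4.** *If $F$ is connected and has a cycle, no computable function of $H$ and $\varepsilon$ bounds the order of the smallest $G\equiv H$ with density at least $\tau_F(H)-\varepsilon$.*

For triangles, the problem becomes uncomputable at the second round of refinement.

**Corollary 4.5.** *The supremum of the number of triangles per node, over graphs with the depth-$k$ color distribution of a given graph, is computable for $k=1$. For every fixed $k\ge2$, no algorithm approximates it to a given precision.*

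## 5 Discussion, Limitations and Broader Impact

We have determined when a color limit fixes the local limit, and shown that the largest pattern density it allows is in general uncomputable.

**Limitations and Future Work.** In Theorem 4.3 the precision is part of the input, and the maximum degree of $H$ varies with the instance. We do not know whether an individual value $\tau_F(H)$ can be an uncomputable real, or whether $\tau_{K_3}$ can be approximated within a constant factor. Theorem 3.7 covers only the Poisson case.

**Broader Impact.** Color-preserving random graphs serve as null models in network analysis [18]. Our results describe when color statistics already exclude short cycles. They also show that motif counts cannot in general be normalized by their largest possible density.

## A Rigid Color Limit Proofs

### A.1 Proof of Theorem 3.3

**(4) implies (2).** For $k\ge1$, let $A_{R,k}$ be the event that $B_R(o)$ contains a path $v_0\dots v_{\ell+1}$, with $\ell\ge1$, such that some rooted isomorphism $B_k(v_0)\to B_k(v_\ell)$ sends $v_1$ to $v_{\ell+1}$. These events decrease in $k$. If all of them hold, then one of the finitely many paths works for all $k$, and König's lemma gives a translation. Hence $\nu(A_{R,k})\to0$ as $k\to\infty$.

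If $B_j(x)\subseteq G_t$ contains a cycle, it contains one of length at most $2j+1$. Lifting this cycle and using its deck transformation shows that the universal cover rooted at $x$ lies in $A_{3j+2,k}$ for all $k$. Each of these events depends on a color of bounded depth. So the fraction of such $x$ is at most $\nu(A_{3j+2,k})+o(1)$ in probability. Now let $k\to\infty$.

**(2) implies (1) and (3).** An acyclic ball $B_k(v)$ equals the corresponding ball in the universal cover. Thus the local limit is $\nu$. For (3), take the MPNN that evaluates the label on the ball in the cover.

**If (4) fails, so do (1) and (3).** Powers of translations are translations. By countable additivity there are $R$, $\Delta\ge2$ and $\ell\ge3$ for which the following has probability $p>0$: all nodes of $B_R(o)$ have degree at most $\Delta$ in $T$, and $B_R(o)$ contains a path $v_0\dots v_{\ell+1}$ witnessing a translation.

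For $j\ge1$, choose a graph $H_j$ whose depth-$(R+j)$ color distribution is within $p/(2j)$ of that of $\nu$ in total variation. Passing to a cover, assume that its girth exceeds $2(R+j)+\ell+2$. For at least a fraction $p/2$ of its nodes $x$, all nodes of $B_R(x)$ have degree at most $\Delta$, and $B_R(x)$ contains a path $P_x=v_0\dots v_{\ell+1}$ with
$$\mathsf{cr}_j(v_0)=\mathsf{cr}_j(v_\ell),\qquad \mathsf{cr}_j(v_1)=\mathsf{cr}_j(v_{\ell+1}).$$
If $P_x$ meets $P_{x'}$, then $x$ and $x'$ are joined by a walk of length at most $2R$ through nodes of degree at most $\Delta$. A greedy choice therefore gives at least $\delta|V(H_j)|$ disjoint paths, where $\delta=p/(2\Delta^{2R+1})$.

On each chosen path, replace the edges $v_0v_1$ and $v_\ell v_{\ell+1}$ by $v_0v_{\ell+1}$ and $v_\ell v_1$. This is the color-preserving switch of [18]. Every node keeps the multiset of old depth-$j$ colors of its neighbors. By induction on depth, all colors of depth at most $j$ are unchanged. In the resulting graph $H_j'$, at least a fraction $\delta$ of the nodes lie on the new $\ell$-cycles.

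Let $G_t$ and $G_t'$ consist of copies of $H_{j(t)}$ and $H'_{j(t)}$ respectively, together with $o(t)$ isolated nodes, where $j(t)\to\infty$ slowly. Both have color limit $\nu$, and $G_t$ is locally tree-like. Alternating between them contradicts (1).

An MPNN outputs $1$ on the same limiting fraction $s$ of the nodes in both sequences. For the label "lies on an $\ell$-cycle", its error rates are at least $s-o(1)$ and $\delta-s-o(1)$. This contradicts (3). ∎

The construction of $G_t$ from covers of large girth works for every color limit. Hence every color limit is a local limit, and so is involution invariant.

### A.2 Proof of Theorem 3.4

Suppose that $T$ has a translation $g$. Let $x$ be the node of its axis nearest to the root. The two neighbors $y,y'$ of $x$ on the axis are children of $x$. After possibly inverting $g$, we have $gT(y)=T(gy)\subsetneq T(y)$. Then $T$ is a bi-infinite chain of copies of $T(y)\setminus T(gy)$, in which the parent of $gy$ in one copy is joined to $y$ in the next.

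Thus $T(y)$, with the marked node $gy$, determines $T$ up to isomorphism. Consequently the isomorphism classes of $(T,o)$ and $T(y')$ lie in a countable set $\mathcal C(T(y))$ that depends only on $T(y)$. The same holds with $y$ and $y'$ exchanged.

Assume that $\nu$ is not rigid, and index the nodes by Ulam–Harris labels. By Theorem 3.3 and countability, we can fix the labels $y,y'$ and their types so that the above situation has positive probability. Conditionally on these two nodes existing with these types, $T(y)$ and $T(y')$ are independent.

By Fubini's theorem, on the event $T(y')\in\mathcal C(T(y))$, the tree $T(y')$ is almost surely an atom of its conditional law. There are countably many such atoms, and $(T,o)\in\mathcal C(T(y'))$. So a fixed countable set of trees with translations has positive probability. One of them is an atom of $\nu$, and it contains an axis.

Conversely, let $(T,o)$ be an atom containing a bi-infinite path. Put
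$$m(u)=\nu(\{(T,u)\}),\qquad m(u,v)=m(u)\cdot|\{v'\sim u:(T,u,v')\simeq(T,u,v)\}|.$$
The second formula defines a measure on the $\mathrm{Aut}(T)$-orbits of directed edges. Its total mass is at most the expected root degree. Involution invariance gives $m(u,v)=m(v,u)$, so $m$ is positive everywhere by connectivity.

Let the *core* be the union of all bi-infinite paths. The non-backtracking random walk on the core induces a Markov chain on the orbits of directed core edges. A step reverses $(u,v)$ and then replaces $u$ by another uniformly chosen core neighbor of $v$. Both operations preserve $m$. A countable chain with a finite, positive stationary measure is recurrent. A return to the initial orbit is a path witnessing a translation, so $\nu$ is not rigid. ∎

### A.3 Proof of Corollary 3.5

Suppose that the number of children of a non-root node, given its type, takes each value with probability at most $1-\varepsilon$. Conditioning on successive generations, the first $k$ generations have prescribed positive sizes with probability at most $(1-\varepsilon)^{k-1}$. Hence no infinite tree is an atom.

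This applies to the Poisson offspring laws of the block and Erdős–Rényi models. It also applies to the size-biased law of a configuration model with two positive degrees. If $\mu$ is supported on $\{0,1\}$, all trees are finite. In the remaining case the $d$-regular tree is an atom. ∎

### A.4 Proof of Theorem 3.7

The limit is the Poisson($\lambda$) GWT. All nodes within distance $k-1$ of its root have degree two with probability
$$p_k=\tfrac12\lambda^{2k}e^{-\lambda(2k-1)},$$
which is the claimed expression.

**Lower bound.** Let $k\ge2$ and take simple graphs with this limit. Delete all components that are cycles. Shorten every maximal path of more than $2k-2$ nodes of degree two to exactly $2k-2$ such nodes, by suppressing the middle ones. This removes a fraction $p_k+o(1)$ of the nodes.

A remaining node sees the same degrees along its non-backtracking walks of length at most $k-1$, so it keeps its depth-$k$ color. Arrange all but fewer than $\ell$ of the removed nodes into disjoint $\ell$-cycles. They keep their colors too, so $\beta_{k,\ell}\ge p_k$.

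**Upper bound.** We first show that there is $h_0$ with the following property. For $h\ge h_0$, the GWT truncated at depth $h$ equals a given tree $D$ with more than one node with probability at most $e^{-\lambda-1}$.

If $D$ has depth $h$, this follows from the estimate in A.3. Otherwise the whole GWT must equal $D$. If the subtree $A$ occurs $n_A$ times below the root, then
$$\mathbb P(D)=e^{-\lambda}\prod_A\frac{(\lambda\mathbb P(A))^{n_A}}{n_A!}.$$
Induction gives $\mathbb P(A)\le e^{-\lambda}$, and $\lambda e^{-\lambda}\le e^{-1}$ then gives the claim.

Now let $v$ lie on an $\ell$-cycle. The $k$-ball of its cover contains a path $v_{-k}\dots v_k$ centered at the root. For $|i|<k$, let $D_i$ be the tree hanging off this path at $v_i$, seen to depth $k-|i|$. Trees $D_i$ with congruent indices modulo $\ell$ agree up to their common depth.

In the GWT, Mecke's formula shows that the expected number of unoriented paths with this property is $\frac12\lambda^{2k}$ times the probability that independent truncated GWTs $D_i$ agree in this way.

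Consider a residue class with $N$ indices, and condition on a member seen to the greatest depth. The case in which all its trees are single nodes has probability $e^{-\lambda N}$. All other cases of agreement together have probability at most $e^{-(\lambda+1)(N-1-2h_0)}=o(e^{-\lambda N})$. The $\ell$ class sizes sum to $2k-1$, so $\beta_{k,\ell}\le(1+o(1))p_k$. ∎

## B Hidden Density Proofs

Fix a connected graph $F$ with $r$ nodes that contains a cycle.

For bijections $\pi,\pi'$, let $d(\pi,\pi')$ be the number of points where they differ. This metric is invariant under composition on either side, and $d(\pi\rho,\pi'\rho')\le d(\pi,\pi')+d(\rho,\rho')$. For a permutation, write $|\pi|=d(\pi,\mathrm{id})$, and let $\mathrm{fix}(\pi)$ be its number of fixed points.

We divide the proof into three lemmas. Lemma B.1 turns a test into a list of words. Lemma B.2 expresses an optimization problem on set systems through $\tau_F$. Lemma B.3 encodes the words in that problem.

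### B.1 From Tests to Words

The use of a central permutation without fixed points is borrowed from [5, 6]. Certifying a guessed local structure by counting closed walks also appears in [19].

**Lemma B.1.** *From a test one can compute an alphabet $\Sigma\ni J$, a list $W$ of nonempty words, an integer $\Lambda\ge1$ and rationals $a_0$ and $b_0>0$ with the following properties, where $\vartheta=a_0-b_0\,\mathrm{val}$.*

1. *If $3\mid n$, every $\sigma:\Sigma\to\mathrm{Sym}(n)$ satisfies $\sum_{w\in W}|\sigma(w)|+\Lambda\,\mathrm{fix}(\sigma(J))\ge\vartheta n$.*
2. *The infimum of $\frac1n\sum_{w\in W}|\sigma(w)|$, over assignments in which $\sigma(J)$ has only $3$-cycles, equals $\vartheta$.*

*Proof.* Let $\Sigma=\Sigma_0\cup\{g_w:w\in\Omega\}\cup\{J\}$. We omit $\sigma$ from the notation. Call an assignment *tidy* if $J$ has only $3$-cycles, all letters commute with $J$, and each $g_w$ preserves each $J$-orbit.

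In a tidy assignment, $\Sigma_0$ acts on the set $X$ of $J$-orbits, and $g_w$ acts on the orbit $x$ as a power $J^{b_w(x)}$. Thus $h_w=g_w^{-1}w^{-1}g_ww$ acts on $x$ as $J^{\delta_w(x)}$, where
$$\delta_w(x)=b_w(wx)-b_w(x)\in\mathbb Z_3.$$
Put $e_w(x)=\mathbf 1[\delta_w(x)=0]$, so that $e_w(x)\ge\mathbf 1[wx=x]$, and define
$$\Psi=\frac1{|X|}\sum_x\Big(\varphi(e(x))-\sum_{w\in\Omega}\big(e_w(x)-\mathbf 1[wx=x]\big)\Big).$$
A summand is at most $0$ unless $e(x)$ is the true pattern of fixed points. Hence $\Psi\le\mathrm{val}$. Conversely, every action on a set $X$ extends to a tidy assignment on $X\times\mathbb Z_3$ in which $b_w$ properly $3$-colors the nontrivial cycles of $w$. Then $e$ is the true pattern everywhere. So $\sup\Psi=\mathrm{val}$.

The indicators $\mathbf 1[c+\xi\cdot\delta=0]$, with $c\in\mathbb Z_3$ and $\xi\in\mathbb Z_3^\Omega$, span all functions of $\delta\in\mathbb Z_3^\Omega$, since they span the characters. A rational function has an expansion with rational coefficients. For fixed $\xi$ the three indicators sum to $1$, so the coefficients can be made nonnegative at the cost of an additive constant.

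The indicator for $(c,\xi)$ records whether $J^c\prod_wh_w^{\xi_w}$ fixes the points of $x$. Also $\mathbf 1[wx=x]=\sum_c\mathbf 1[J^cwy=y]$ for $y\in x$. Clearing denominators and discarding empty words, we obtain a list $W_0$ such that
$$\frac1n\sum_{u\in W_0}|u|=a'-b_0\Psi$$
on tidy assignments, for computable $a'$ and $b_0>0$.

It remains to penalize untidy assignments. Changing the letters at $N$ places in total changes $|u|$ by at most $N$ times the length of $u$.

Suppose first that $J$ has only $3$-cycles. Let $W_1$ consist of the commutators $[s,J]$ for $s\in\Sigma$ and the words $J^cg_w$ for $c\in\{0,1,2\}$. The sum $\sum_c|J^cg_w|$ equals $2n$ plus the number of points that $g_w$ moves out of their orbit. So
$$\eta=\sum_{u\in W_1}|u|-2|\Omega|n$$
counts the violations of tidiness. For each letter, keep its values on the orbits where it has no violation. Map its other orbits equivariantly onto the unused ones, using the identity in the case of $g_w$. This makes the assignment tidy with at most $3\eta$ changes. Let $W'$ be $W_0$ together with $3\ell_0$ copies of $W_1$, where $\ell_0$ is the total length of $W_0$. The repair does not increase $\sum_{u\in W'}|u|$.

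For general $J$, exactly $|J^3|+\mathrm{fix}(J)$ points lie outside $3$-cycles. Since $3\mid n$, they can be regrouped into $3$-cycles. Let $\Lambda$ exceed the total length of $W'$, and let $W$ be $W'$ together with $\Lambda$ copies of $J^3$. Both claims follow with $a_0=a'+6\ell_0|\Omega|$. ∎

### B.2 From Set Systems to Homomorphism Counts

A *scheme* has finitely many *sorts* $i$ and *cells* $c$. Each cell has a *side* $s_c\in\{0,1\}$, a relative size in $\{1,\frac13\}$, and integers $k_{ci}\ge0$. The sum $q=\sum_ik_{ci}$ is positive and the same for all cells. Some pairs of cells on opposite sides are *linked*, with prescribed degrees.

A *configuration* of order $n$ consists of:

- disjoint sets $X_i$ of $n$ points each;
- for each cell, an indexed family $Z_c$ of $n$ or $n/3$ subsets of $\bigcup_iX_i$, according to its size. These *members* satisfy $|z\cap X_i|=k_{ci}$ and cover all points of $X_i$ equally often;
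- for each linked pair, a simple biregular graph between $Z_c$ and $Z_{c'}$ with the prescribed degrees.

For distinct nodes $a,b$ of $F$, let $\gamma_{ab}$ count the components of $F-\{a,b\}$ adjacent to both, and let $\alpha_{ab}$ count the other components. Summing over unordered pairs, define
$$Q(j)=\sum_{ab\in E(F)}q^{\alpha_{ab}}j^{\gamma_{ab}},\qquad P_s(j)=\sum_{ab\notin E(F)}q^{\alpha_{ab}}j^{\gamma_{ab}}\quad(s\in\mathbb Z_2),$$
with $0^0=1$. If $F$ is bipartite, the sum defining $P_s$ is restricted to pairs whose distance is $s$ modulo $2$.

These polynomials have nonnegative integer coefficients. Since $F$ is connected, $P_s(0)=0$. Since $F$ has a cycle, $Q$ is not constant. The *energy* of a configuration is
$$E=\sum_{(z,z')}P_{s(z)+s(z')}(|z\cap z'|)+\sum_{(z,z'):\,z\sim z'}Q(|z\cap z'|).$$
Here $(z,z')$ runs over ordered pairs of members, including equal ones, $s(z)$ is the side of the cell of $z$, and $\sim$ is adjacency in a link. Let $E^*=\sup E/n$.

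**Lemma B.2.** *Given a scheme, one of its configurations and an integer $m\ge2r$, one can compute a graph $H_m$ and rationals $A_m,N_m$ such that*
$$E^*\le\frac{N_m\,\tau_F(H_m)-A_m}{(m-r)^{r-2}}\le E^*+O(1/m).$$

Here and in the proof, implicit constants depend only on $F$ and the scheme.

*Proof.* If $F$ is bipartite, let $K=K_{m,m}$ with sides $K^0,K^1$. Otherwise let $K=K_m$ and $K^0=K^1=V(K)$.

The *standard graph* of a configuration has a copy $\{x\}\times K$ of $K$ for each point $x$, and a node for each member. A member $z\in Z_c$ is adjacent to its neighbors in the links and to all $(x,u)$ with $x\in z$ and $u\in K^{s_c}$.

The nodes are partitioned into *bulk fibers* $X_i\times\{u\}$ and *cell fibers* $Z_c$. The number of neighbors that a node of one fiber has in another depends only on the scheme. A *realization* of order $n$ is any simple graph partitioned into fibers with these sizes and neighbor counts. In particular, adjacent bulk fibers are joined by perfect matchings.

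**Step 1: encoding the fibers.** For a realization $G$, obtain $G^+$ by attaching a pendant path of length $r+j$ to each node of the $j$-th fiber. The original nodes are those of degree at least three, and color refinement reads off their fibers from the path lengths. Let $H_m=G_0^+$, where $G_0$ is the standard graph of the given configuration. The graphs equivalent to $H_m$ are then exactly the graphs $G^+$. Put $N_m=|V(G^+)|/n$.

Classify the homomorphisms $F\to G^+$ by the set $Y$ of nodes sent to new nodes. If $Y=V(F)$, their number is a computable multiple $c_mn$ of $n$. Otherwise, the neighborhood of each component of $F[Y]$ is sent to a single node of $G$. The number of ways to map the component into the path at that node does not depend on the path's length, which exceeds $r$. Hence
$$\hom(F,G^+)=\hom(F,G)+\sum_{F'}c_{F'}\hom(F',G)+c_mn.\tag{1}$$
The graphs $F'$ are connected and have fewer than $r$ nodes, and the coefficients $c_{F'}\ge0$ depend only on $F$.

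**Step 2: the two leading terms.** For a connected pattern with $r'\le r$ nodes, let $h_j$ count its homomorphisms to $G$ that send exactly $j$ nodes to cell fibers. Every node has $O(m)$ bulk neighbors and $O(1)$ cell neighbors. So $h_j=O(nm^{r'-j})$ for $j\ge1$.

Fix a map $f$ from the pattern to the fibers that respects adjacency, and count the homomorphisms lifting it. If $f$ uses only bulk fibers, a lift is determined by the image of one node. There are at most $n$ lifts.

Suppose instead that exactly one node $a$ goes to a cell fiber $Z_c$. Each component $D$ of the rest goes to a single sort $i(D)$, and its lift is determined by the image of one neighbor of $a$. So each $z\in Z_c$ supports at most $\prod_Dk_{c,i(D)}$ lifts.

Standard graphs attain all these bounds. Substituting the bounds into (1), we obtain a computable $A_m$ with
$$\hom(F,G^+)=A_mn-\mathrm{loss}(G)+h_2(F,G)+R(G),\qquad0\le R(G)=O(nm^{r-3}).\tag{2}$$
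Here $\mathrm{loss}(G)$ is a nonnegative combination of the shortfalls in these bounds. The shortfalls for $F$ itself have coefficient $1$, and the loss of a standard graph is zero.

**Step 3: the next term.** In a standard graph, send $a,b$ to $z,z'$ and the other nodes of $F$ to the bulk. If $ab$ is an edge, we need $z\sim z'$. Each component $D$ of $F-\{a,b\}$ lies in one copy $\{x\}\times K$. There are $|z\cap z'|$ choices of $x$ if $D$ is adjacent to both $a$ and $b$, and $q$ choices otherwise.

Each choice allows between $(m-r)^{|D|}$ and $m^{|D|}$ maps. The exception is that, for bipartite $F$, there are no homomorphisms if the parity condition in $P_s$ fails. Therefore
$$(m-r)^{r-2}E\le h_2(F,G)\le m^{r-2}E.\tag{3}$$
Together with (2), this proves the first inequality of the lemma.

**Step 4: rounding.** For the second inequality we may assume $\hom(F,G^+)\ge A_mn$. Then (2) gives $\mathrm{loss}(G)=O(nm^{r-2})$. We show that $G$ is close to a standard graph, using the coning argument familiar from coboundary expansion.

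Fix a cycle $C$ of $F$, of odd length if possible, and let $g$ be its length. Fix a sort $i$ and denote its fibers by $V_u$, for $u\in V(K)$. Write $\pi(u_0\dots u_j):V_{u_0}\to V_{u_j}$ for the composite of the matchings, with $\pi(uu)=\mathrm{id}$. Below, the nodes of $K$ are independent and uniform on the appropriate sides, and $\approx$ means expected distance $O(n/m)$.

There are $\Theta(m^r)$ homomorphisms $F\to K$, and a random map respecting the sides is one of them with probability $1-O(1/m)$. Every lift closes up along $C$. The bound on the loss thus gives
$$\pi(u_0u_1\dots u_{g-1}u_0)\approx\mathrm{id}.$$
Resampling $u_1$ yields $\pi(u_0u_1u_2)\approx\pi(u_0u_1'u_2)$. Renaming $u_1'$ as $u_3$ and composing with $\pi(u_2u_3)$, we get
$$\pi(u_0u_1u_2u_3)\approx\pi(u_0u_3).$$
If $g$ is odd, we can use this to shorten the cycle to a triangle, and so $\pi(u_0u_1u_2)\approx\pi(u_0u_2)$.

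In the non-bipartite case, take a random $o$ and put $\theta_u=\pi(ou)$. In the bipartite case, take random $o\in K^0$ and $o'\in K^1$, and put $\theta_u=\pi(oo'u)$ on $K^0$ and $\theta_u=\pi(ou)$ on $K^1$. In both cases $\pi(uv)\theta_u\approx\theta_v$.

Fix $o,o'$ that do at least as well as the average. Set $X_i=V_o$, and identify $V_u$ with $X_i\times\{u\}$ through $\theta_u$. All but $O(nm)$ edges in this sort now join nodes with equal first coordinates.

Next fix a cell $c$ with $k_{ci}>0$. For $z\in Z_c$ and $u\in K^{s_c}$, let $z_u\subseteq X_i$ be its neighborhood in $V_u$. Choose $a\in C$, with neighbors $b,b'$ on $C$. There are $\Theta(m^{r-1})$ maps $f$ sending $a$ to $Z_c$ and the other nodes to sort $i$. Their average shortfall is $O(n/m)$.

If $z$ has no shortfall for $f$, the composite of the matchings along $f(C-a)$ maps $z_{f(b)}$ onto $z_{f(b')}$. On average this composite moves $O(n/m)$ points of $X_i$, and each point lies in $O(1)$ of the sets $z_{f(b)}$. Hence, for independent $u,u'$, the expected number of $z$ with $z_u\ne z_{u'}$ is $O(n/m)$. Fix a $u$ that does at least as well as the average, and define $z\cap X_i=z_u$. These sets cover $X_i$ evenly, because $G$ is a realization.

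Doing this for all sorts and cells, and keeping the links of $G$, gives a configuration. Its standard graph contains all edges of $G$ except $O(nm)$ bulk edges and $O(n)$ edges between cell and bulk fibers. An edge of the first kind is used by $O(m^{r-4})$ of the homomorphisms counted by $h_2$, and one of the second kind by $O(m^{r-3})$. By (3),
$$h_2(F,G)\le m^{r-2}E^*n+O(nm^{r-3}).$$
Now (2) proves the second inequality. ∎

### B.3 From Words to Set Systems

Measuring permutations by their defects on the faces of a complex follows [5, 9].

**Lemma B.3.** *From $\Sigma,W,\Lambda$ as in Lemma B.1, one can compute a scheme, one of its configurations, and rationals $U$ and $\kappa>0$ such that $E^*=U-\kappa\vartheta$.*

*Proof.* We use three kinds of cells.

- A *plain* cell has size $1$ and all $k_{ci}\le1$. It defines mutually consistent bijections between its sorts.
- A *band* cell has size $1$ and the values $k=1,2,1$ on three sorts. The middle sort is its *center*.
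- A *block* cell has size $\frac13$ and $k=3$ on one sort, which it partitions into triples.

**The scheme.** The integers $N$ and $L$ are chosen below. Take $N$ disjoint *gadgets*. Each has five sorts, indexed by $\mathbb Z_5$, and the following cells:

- band cells $M_i^s$ on $(i-1,i,i+1)$ with side $s$, for all $i\in\mathbb Z_5$ and $s\in\{0,1\}$;
- a plain cell on $\{0,1,3\}$ with side $0$, called the *anchor*;
- for each of the five sorts, $L$ block cells on each side.

Form a graph $\Gamma$ on sorts, with a base point $*$. For each letter it has a triangle through $*$ and two new sorts. For each gadget it has the five edges $\{i-1,i+1\}$ and an edge from $*$ to sort $0$. Place a plain *edge cell* with side $0$ on every edge of $\Gamma$.

Composing the bijections of the edge cells around the triangles defines an assignment $\sigma$ on $X_*$. The walk $*,0,2,4,1,3,0,*$ in gadget $t$ defines a further permutation $J_t$.

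Each word in $W$, and each word $J^{-1}J_t$, corresponds to a closed walk $v_0\dots v_{\ell-1}v_0$ in $\Gamma$. For each such word add a *disc*. It has new sorts $u_j$, for $j\in\mathbb Z_\ell$, and the following plain cells:

- outer triangles $\{v_j,v_{j+1},u_j\}$ with side $1$;
- inner triangles $\{u_j,v_{j+1},u_{j+1}\}$ with side $0$;
- a polygon $\{u_0,\dots,u_{\ell-1}\}$ with side $1$.

Pad all cells to a common $q$ divisible by $3$, using private sorts with $k=3$ for block cells and $k=1$ otherwise. The number $q$ can be chosen independently of $N$ and $L$. The links are as follows.

- Cells on opposite sides that share exactly two sorts are linked. The link is $2$-regular if both are band cells, and a perfect matching otherwise.
- $M_i^0$ and $M_i^1$ are linked by a perfect matching.
- A block cell on sort $i$ is linked to the band cell with center $i$ on the opposite side. Blocks have degree $3$ and band members have degree $1$.

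**The energy.** Let $E_{cc'}$ be the contribution of $Z_c\times Z_{c'}$, and write $P=P_{s_c+s_{c'}}$. This polynomial is convex and superadditive on $[0,\infty)$. Put
$$\kappa_0=P_1(2)-2P_1(1)+Q(2)-Q(1)\ge1,\qquad\kappa=2\kappa_0,\qquad C_0=\max_sP_s(q+2).$$
The following five cases cover all pairs of cells. In each, $U_{cc'}$ denotes a computable constant.

*(a) The cells are distinct and share no sort, or only one sort in which one of them has $k=1$.* Overlaps are at most $1$ and their sum is fixed. So $E_{cc'}=U_{cc'}n$. The same formula holds for a plain or block cell paired with itself, as its members are disjoint.

*(b) The cells are distinct and share exactly two sorts.* By construction, each cell has $k=1$ in at least one of these sorts, and in each sort at least one cell has $k=1$. The cells induce relations $\rho,\rho'$ between the two sorts, consisting of the pairs that lie in a member. Each relation is regular of degree $1$ or $2$. Assume $|\rho|\le|\rho'|$, and call $\delta=|\rho\setminus\rho'|$ the *mismatch*. For two bijections, $\delta$ is their distance.

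Overlaps are at most $2$ and their sum is fixed. Exactly $|\rho|-\delta$ pairs of members have overlap $2$. A link, if present, has $|\rho|$ edges. Hence $E_{cc'}\le U_{cc'}n$, and for linked cells
$$E_{cc'}\le U_{cc'}n-\kappa_0\delta.$$
If $\delta=0$, the pairs of overlap $2$ form an admissible link, and equality is attained. It is also attained if both relations are bijections, by matching the members that agree in the first sort.

*(c) The cells are distinct block cells on the same sort.* Superadditivity gives $E_{cc'}\le P(3)n/3=U_{cc'}n$. Equality holds if their partitions agree.

*(d) One is a block cell, and the other is a band cell centered on its sort.* Let $\omega$ count the band members whose central pair is not inside a block. Then $E_{cc'}\le U_{cc'}n$, and $E_{cc'}\le U_{cc'}n-\kappa_0\omega$ if the cells are linked. If $\omega=0$, each block contains three central pairs and equality is attained.

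Call a band member a *twin* if another member of its cell has the same central pair. The cell has at most $3\omega$ twins. Indeed, at most $\omega$ twins have their pair outside the blocks. If a block contains the pair of two twins, both members through its third point are counted by $\omega$. Each member arises in this way for at most two blocks.

*(e) Both are band cells with the same center, and possibly $c=c'$.* Fix $z\in Z_c$. Its nonzero overlaps with members of $c'$ in the center are $(2,1,1)$ or $(1,1,1,1)$, unless its central pair is that of two twins of $c'$. The number of these exceptional $z$ is at most the number of twins of $c'$. Each contributes at most $C_0$ to the sum of the $P$-terms.

The member $z$ has $e$ further points in shared sorts, where $e=2$ if $c\ne c'$ and $e=q-2$ otherwise. Each of them lies in one member of $c'$. For unexceptional $z$, convexity gives
$$\sum_{z'\in Z_{c'}}P(|z\cap z'|)\le P(e+2)+2P(1).$$
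Let the mismatch $\delta$ count the members of $c$ that agree with no member of $c'$ on the shared sorts. If $c\ne c'$, at least $\delta$ link edges have overlap below $4$. Since $Q(4)-Q(3)\ge1$,
$$E_{cc'}\le U_{cc'}n-\delta+C_0\cdot(\text{number of twins of }c').$$
Equality is attained if $\delta=0$ and there are no twins.

Take $L=3C_0+2$ and $U=\sum_{(c,c')}U_{cc'}$. Summed over ordered pairs, each twin gains at most $2C_0$ in (e) and costs at least $2L/3\ge2C_0+1$ in (d).

Let $D_t$ be the number of twins in gadget $t$, plus the mismatches of all linked pairs involving one of its band cells. For the disc of a word $w$, let $\delta(w)$ be the sum of its mismatches between edge cells and outer triangles, outer and inner triangles, and inner triangles and the polygon. We obtain
$$E\le Un-\kappa\sum_{\text{discs}}\delta(w)-\sum_tD_t.\tag{4}$$

**Discs.** Start with the composite of the edge bijections around the walk of $w$. Replace each factor by the corresponding two bijections of its outer triangle. Replace these by the bijections of the inner triangles, and then by those of the polygon. The final composite is conjugate to the identity, so
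$$\delta(w)\ge|\sigma(w)|.\tag{5}$$
Equality is possible for any edge bijections. Choose the triangles without mismatch, and let the polygon agree with the inner triangles on all of its sides but one.

**Gadgets.** We claim that $\mathrm{fix}(J_t)\le C_1D_t$ for an absolute integer $C_1\ge1$. Regard relations and bijections as $0/1$ matrices acting on columns. Write $\doteq$ for equality outside $O(D_t)$ entries, with absolute constants.

Let $\pi_i:X_{i-1}\to X_{i+1}$ be the edge bijection, and let $S_{i-1}$ be the relation of $M_i^1$ from $X_{i-1}$ to $X_i$. By its link with the edge cell, the relation of $M_i^1$ from $X_i$ to $X_{i+1}$ is $\doteq\pi_iS_{i-1}^\top$. The links from $M_i^1$ to $M_{i+1}^0$ and from $M_{i+1}^0$ to $M_{i+1}^1$ now give
$$S_i\doteq\pi_iS_{i-1}^\top\qquad(i\in\mathbb Z_5).\tag{6}$$
Put $\alpha=\pi_0\pi_3\pi_1$ and $\beta=\pi_4\pi_2$. Going once around the band applies five transpositions, so
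$$S_0\doteq\alpha S_0^\top\beta^{-1}.$$
The permutation $\tilde J=\beta\alpha$ is conjugate to $J_t$. The matrix $S=\beta S_0$ has two ones in every row and column. It satisfies $S\doteq\tilde JS^\top$, and transposing gives $S\doteq S^\top\tilde J$.

The anchor is linked to $M_2^1$ and $M_4^1$, so its bijection $X_0\to X_1$ is $\doteq\beta^{-1}$. It is also linked to $M_1^1$, so all but $O(D_t)$ diagonal entries of $S$ equal $1$.

Thus all but $O(D_t)$ points $x$ have the following properties: column $x$ of $S$ has support $\{x,x'\}$ with $S_{x'x'}=1$, and it equals row $\tilde Jx$. If $\tilde Jx=x$, then $S_{xx'}=1$, so the columns $x$ and $x'$ coincide. The member of $M_1^1$ through $x$ is then a twin. This proves the claim.

**Upper bound.** Take $N=C_1\kappa\Lambda$. For each gadget,
$$D_t+\kappa\,d(\sigma(J),J_t)\ge\mathrm{fix}(\sigma(J))/C_1.$$
The block cells force $3\mid n$. By (4), (5) and Lemma B.1(1),
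$$E\le Un-\kappa\Big(\sum_{w\in W}|\sigma(w)|+\Lambda\,\mathrm{fix}(\sigma(J))\Big)\le(U-\kappa\vartheta)n.$$

**Lower bound.** Let $\sigma$ be any assignment in which $J$ has only $3$-cycles. Identify every sort with its underlying set. Put $\sigma(s)$ on one edge of the triangle of the letter $s$. Put $\pi_0=J$ in each gadget, and put the identity on all other edges of $\Gamma$. Then $J_t=J$.

Set $S_0=I+J$, and define the other $S_i$ by equality in (6). This is consistent, because $J(I+J)^\top=I+J$. Both cells $M_i^s$ have the members $(x,S_{i-1}x,\pi_ix)$. The anchor uses identities, the blocks are the $J$-orbits, and private sorts are filled in any admissible way.

Each $S_i$ is $I+J$ or $I+J^{-1}$. Hence there are no twins, and all central pairs lie in blocks. Fill the discs with equality in (5). The only mismatches are then those at the polygons. Choosing the links as in the equality cases above gives
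$$E=Un-\kappa\sum_{w\in W}|\sigma(w)|.$$
Lemma B.1(2) yields $E^*=U-\kappa\vartheta$. Taking $n=3$, with all letters other than $J$ trivial, gives an explicit configuration. ∎

### B.4 Proofs of Theorem 4.3 and Its Corollaries

*Proof of Theorem 4.3.* If the pattern is a tree with $r$ nodes, the number of homomorphisms sending a chosen root to $v$ is a function of $\mathsf{cr}_r(v)$, by induction on the tree. So $\tau_F(H)=\hom(F,H)/|V(H)|$.

Now let $F$ contain a cycle, and suppose that $\tau_F$ can be approximated to any given precision. Given a test, Lemmas B.1 and B.3 produce a scheme with
$$E^*=U-\kappa a_0+\kappa b_0\,\mathrm{val}.$$
Letting $m\to\infty$ in Lemma B.2, we compute upper bounds converging to $E^*$, and hence upper bounds converging to $\mathrm{val}$. Enumerating finite actions gives lower bounds converging to $\mathrm{val}$. We stop when the two are within $\varepsilon$. This contradicts Theorem 2.1. ∎

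*Proof of Corollary 4.4.* The relation $G\equiv H$ is decidable, by running color refinement on the disjoint union until it stabilizes. A computable bound would allow us to approximate $\tau_F(H)$ by exhaustive search. ∎

*Proof of Corollary 4.5.* At depth one we are given the degree distribution $(p_d)$. The supremum is $\frac13\sum_dp_d\binom d2$, attained by disjoint cliques.

For $k\ge2$, change Step 1 of Lemma B.2. Attach pendant leaves instead of paths, so that different fibers have different degrees. This creates no triangles. The depth-two color distribution now determines the fibers, their proportions and their neighbor counts. So the graphs with the depth-$k$ distribution of $H_m$ are again exactly the graphs $G^+$, and the proof of Theorem 4.3 applies. ∎
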